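\documentclass[preprint,12pt]{elsarticle}
\usepackage[left=1in,top=1in,right=1in,bottom=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hS}{\widehat{\Sigma}}

\begin{document}

\begin{frontmatter}

\title{On robust width and the sample size of Lasso and Dantzig selector models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang related the uniform recovery guarantees of the Lasso and the Dantzig selector to the robust width property of Cahill and Mixon. Suppose that such a guarantee holds for a population covariance. How many Gaussian samples are needed for it to hold for the sampled design? In this letter, we show that the answer is determined by the robust width of the population. For every covariance and every regularizing norm, once the sample size exceeds the usual Gaussian width threshold, the worst-case error of the sample equals, up to absolute constants, that of the population plus a robust width term. For $k$-sparse vectors in dimension $N\geq k^{1+\delta}$, the required sample size is of order $(1+\alpha^{-2})k\log N$, where $\alpha$ is the robust width constant. Its largest possible order is $k^{3/2}\log N$. More generally, $\ell_q$ sensitivity passes from the population to the sample, on any narrower cone, with order $k^{2-1/q}\log N$ observations, and this is sharp. The earlier bound was $k^2\log N$.
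\end{abstract}

\begin{keyword}
robust width property; Lasso model; Dantzig selector model; $\ell_q$ sensitivity; random design
\end{keyword}
\end{frontmatter}

\section{Introduction}
A recovery guarantee for a random design is usually obtained by assuming a condition on the population covariance and showing that the sample inherits it. For the restricted eigenvalue and compatibility conditions, this takes order $k\log N$ samples, where $k$ is the sparsity and $N$ is the dimension \cite{RWY,RZ,GM}. These are sufficient conditions. In search of a necessary one, Cahill and Mixon \cite{CM} introduced the robust width property, and Zhang \cite{Zhang} connected it with the Lasso model
\begin{equation}\label{Lasso}
\min \frac12\|\Phi x-y\|_2^2+\lambda\|x\|_\sharp \tag{$P_\lambda$}
\end{equation}
and the Dantzig selector model
\begin{equation}\label{Dant}
\min \|x\|_\sharp,~~\textrm{subject to}~~\|\Phi^T(\Phi x-y)\|_\diamond\leq\lambda. \tag{$R_\lambda$}
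\end{equation}
Here $\|\cdot\|_\sharp$ is a norm, $\|\cdot\|_\diamond$ is its dual, and $y=\Phi x^\natural+\omega$. The guarantee studied in \cite{Zhang}, with its noise parameter set to $1/2$, asks that every solution $x^*$ obey
\begin{equation}\label{guar}
\|x^*-x^\natural\|_2\leq C_0\|x^\natural-a\|_\sharp+C_1\lambda
\end{equation}
for all $x^\natural$, all structured vectors $a$, all $\lambda>0$ and all $\omega$ with $\|\Phi^T\omega\|_\diamond\leq\lambda/2$.

We ask when a sample inherits the guarantee \eqref{guar} \emph{itself}, with constants of the same order, if nothing more is assumed about the population. The closest result we know is due to Dobriban and Fan \cite{DF}. They proved that $\ell_q$ sensitivity \cite{GT}, a variant of the cone invertibility factor of \cite{YZ}, is inherited with order $k^2\log N$ samples. For the identity covariance and the $\ell_\infty$ error, Chen, Li, Tian and Zhu \cite{CLTZ} recently showed that uniform recovery needs order $k^2$ samples. They contrast this with the $\ell_2$ error, for which $k\log N$ samples are enough in their setting.

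In this letter, we answer the question for each Gaussian population separately. Theorem \ref{thm1} is a two-sided formula, valid for all norms, which shows that the price of sampling is the robust width of the population. Theorem \ref{thm2} turns it into a necessary and sufficient condition for sparse recovery. Theorem \ref{thm3} identifies the worst-case sample size as $k^{2-1/q}\log N$ for the $\ell_q$ error. Thus the answer for \eqref{guar} is $k^{3/2}\log N$, strictly between the two familiar orders.

We use the following notation. The space $\cH$ is a finite-dimensional real Hilbert space, $B_\sharp$ is the unit ball of $\|\cdot\|_\sharp$, and $\Phi:\cH\to\R^M$ is a nonzero linear operator, which we regard as the population. A \emph{sample of size $n$} from $\Phi$ is the operator
$$\Psi=n^{-1/2}G\Phi,$$
where $G$ is an $n\times M$ matrix with independent isotropic rows of sub-Gaussian norm at most $K$. The sample is \emph{Gaussian} if $G$ has independent standard normal entries. We put $\Sigma=\Phi^T\Phi$ and $\hS=\Psi^T\Psi$, so that for a Gaussian sample $\hS$ is the empirical covariance of $n$ draws from $N(0,\Sigma)$. For a compact set $S\subseteq\cH$, let
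$$w(S)=\E\max_{z\in S}\langle g,\Phi z\rangle,\qquad w_\sharp=w(B_\sharp)=\E\|\Phi^Tg\|_\diamond,\qquad g\sim N(0,I_M).$$
The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line. For Gaussian samples they are absolute.

\section{Robust width}
We recall the property and then express it by a radius.
\begin{definition}(\cite{CM})
The operator $\Phi$ has the $(\rho,\alpha)$-robust width property over $B_\sharp$ if no $x\in\cH$ satisfies both $\|\Phi x\|_2<\alpha\|x\|_2$ and $\|x\|_2>\rho\|x\|_\sharp$.
\end{definition}

\begin{definition}
Fix a norm $\|\cdot\|$ on $\cH$, called the error norm; it is $\|\cdot\|_2$ unless stated otherwise. For $\epsilon,t>0$, put $T_\Phi(t)=\{z\in B_\sharp:\|\Phi^T\Phi z\|_\diamond\leq t\}$ and
$$r_\Phi(\epsilon)=\max\{\|z\|:z\in B_\sharp,~\|\Phi z\|_2\leq\epsilon\},\qquad s_\Phi(t)=\max\{\|z\|:z\in T_\Phi(t)\}.$$
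We call $r_\Phi$ the robust width of $\Phi$ and $s_\Phi$ its error radius.
\end{definition}

Both functions are nondecreasing, and both satisfy $f(Dx)\leq Df(x)$ for $D\geq1$. Also,
\begin{equation}\label{rad}
\|\Phi z\|_2^2\leq\|z\|_\sharp\|\Sigma z\|_\diamond\leq t\qquad\textrm{for } z\in T_\Phi(t).
\end{equation}
For the Euclidean error norm, the two definitions are related by
\begin{equation}\label{rwp}
\Phi \textrm{ has the $(\rho,\alpha)$-robust width property}\iff r_\Phi(\alpha\rho)\leq\rho.
\end{equation}
Indeed, a vector witnessing $r_\Phi(\alpha\rho)>\rho$ violates Definition 1. Conversely, a vector violating Definition 1 witnesses $r_\Phi(\alpha\rho)>\rho$ once it is scaled to have length slightly above $\rho$.

\section{Main results}
We begin by checking that the error radius measures the guarantee \eqref{guar}.
\begin{definition}(\cite{CM})
Let $0\in\cA\subseteq\cH$. The triple $(\cH,\cA,\|\cdot\|_\sharp)$ is a CS space with bound $L$ if, given $a\in\cA$, each $z\in\cH$ can be written as $z_1+z_2$ with $\|a+z_1\|_\sharp=\|a\|_\sharp+\|z_1\|_\sharp$ and $\|z_2\|_\sharp\leq L\|z\|_2$.
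\end{definition}
The structured vectors in \eqref{guar} are the members of $\cA$. The next lemma only rearranges known arguments \cite{Zhang,YZ,GT}.

\begin{lemma}\label{lem1}
Consider a CS space with bound $L$, and let $t>0$. If $s_\Phi(t)\leq\rho\leq1/(8L)$, then \eqref{Lasso} and \eqref{Dant} satisfy \eqref{guar} with $C_0=8\rho$ and $C_1=2\rho/t$. Conversely, if any decoder $(y,\lambda)\mapsto x^*$ satisfies \eqref{guar}, then $s_\Phi(t)\leq C_0+2C_1t$.
\end{lemma}
\begin{proof}
Let $z=x^*-x^\natural$. For both models, the proofs of Theorems 1 and 2 in \cite{Zhang} give, without any assumption on $\Phi$,
$$\|z\|_\sharp\leq4\|x^\natural-a\|_\sharp+4L\|z\|_2,\qquad \|\Sigma z\|_\diamond\leq2\lambda.$$
By homogeneity, $\|z\|_2\leq\rho\max\{\|z\|_\sharp,\|\Sigma z\|_\diamond/t\}$. Hence $\|z\|_2\leq8\rho\|x^\natural-a\|_\sharp$ or $\|z\|_2\leq2\rho\lambda/t$.

For the converse, take $z\in T_\Phi(t)$, $\lambda=2t$ and $a=0$. The signals $\pm z$ with noise $\mp\Phi z$ both produce $y=0$, and $x^*$ is at distance at least $\|z\|_2$ from one of them.
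\end{proof}

It is therefore enough to compare $s_\Psi$ with $s_\Phi$. We shall split vectors by the noiseless Lasso of the population, an object also used as a reference point in \cite{vdG}. Given $z\in B_\sharp$ and $t>0$, let $v$ minimize $\frac12\|\Phi(z-x)\|_2^2+2t\|x\|_\sharp$ over $x$, and put $u=z-v$. Comparison with $x=z$ and $x=0$, together with the optimality condition $\Sigma u\in2t\,\partial\|v\|_\sharp$, gives
\begin{equation}\label{split}
\|v\|_\sharp\leq\min\Big\{1,\frac{\|\Phi z\|_2^2}{4t}\Big\},\qquad u\in2T_\Phi(t),\qquad \langle\Sigma u,v\rangle=2t\|v\|_\sharp.
\end{equation}
All our upper bounds come from the fact that $v$ is small when $z\in T_\Psi(t)$.

\begin{lemma}\label{lem2}
Let $t>0$, $\ell\geq w(T_\Phi(t))$, $W=\max\{\ell,w_\sharp\}$ and $n\geq CW^2/t$. With probability at least $1-0.01e^{-\ell^2/t}$, for every $z\in T_\Psi(t)$ the splitting \eqref{split} satisfies
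$$\|\Phi v\|_2\leq\frac{C\ell}{\sqrt n},\qquad \|v\|_\sharp\leq\frac{C\ell^2}{nt}.$$
\end{lemma}
\begin{proof}
Write $T=T_\Phi(t)$ and $V=\{v:\|\Phi v\|_2\leq\sqrt t,~\|v\|_\sharp\leq\ell/W\}$. Both sets are symmetric, contain $0$, and satisfy $w(\cdot)\leq\ell$.

\textbf{Step 1:} A deviation bound on $T+V$. The matrix deviation inequality \cite[Theorem 1.4]{LMPV} says that, for a compact set $S$ with $R=\max_{x\in S}\|\Phi x\|_2$ and for $p\geq0$,
$$\max_{x\in S}\big|\|\Psi x\|_2-\|\Phi x\|_2\big|\leq C\,\frac{w(S)+pR}{\sqrt n}$$
with probability at least $1-e^{-p^2}$. For $S=T+V$ we have $w(S)\leq2\ell$. Moreover $R\leq2\sqrt t$ by \eqref{rad}, and $R\leq\sqrt{\pi/2}\,w(S)\leq3\ell$ by symmetry. Taking $p=\sqrt5+\ell/\sqrt t$, we obtain with the stated probability
\begin{equation}\label{dev}
\max_{x\in T+V}\big|\|\Psi x\|_2-\|\Phi x\|_2\big|\leq\eta:=\frac{C_2\ell}{\sqrt n},
\end{equation}
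where $C_2$ depends only on $K$. We fix the constant in the hypothesis on $n$ so that $\eta\leq\eta W/\ell\leq\sqrt t/24$.

\textbf{Step 2:} Two inequalities valid for all $v\in\cH$. By \eqref{dev}, $|\langle(\hS-\Sigma)x,x\rangle|\leq5\eta\sqrt t$ on $T+V$. Polarization gives $|\langle(\hS-\Sigma)x,x'\rangle|\leq3\eta\sqrt t$ for $x\in T$ and $x'\in V$. Each $v\in\cH$ lies in $(\|\Phi v\|_2/\sqrt t+W\|v\|_\sharp/\ell)\,V$. Hence
\begin{equation}\label{cross}
|\langle(\hS-\Sigma)u,v\rangle|\leq6\eta\|\Phi v\|_2+\frac t4\|v\|_\sharp\qquad\textrm{for all } u\in2T.
\end{equation}
The same scaling in \eqref{dev} gives $\frac34\|\Phi v\|_2\leq\|\Psi v\|_2+\frac{\sqrt t}{2}\|v\|_\sharp$. After squaring,
\begin{equation}\label{low}
\|\Psi v\|_2^2\geq\frac14\|\Phi v\|_2^2-\frac t4\|v\|_\sharp^2.
\end{equation}

\textbf{Step 3:} Testing $\hS z$ against $v$. Let $z=u+v\in T_\Psi(t)$ be split as in \eqref{split}. Using \eqref{cross}, \eqref{low} and $\|v\|_\sharp\leq1$, we find
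\begin{align*}
t\|v\|_\sharp\geq\langle\hS z,v\rangle&=\|\Psi v\|_2^2+2t\|v\|_\sharp+\langle(\hS-\Sigma)u,v\rangle\\
&\geq\frac14\|\Phi v\|_2^2+\frac{3t}{2}\|v\|_\sharp-6\eta\|\Phi v\|_2.
\end{align*}
So $\frac14\|\Phi v\|_2^2+\frac t2\|v\|_\sharp\leq6\eta\|\Phi v\|_2$. This implies $\|\Phi v\|_2\leq24\eta$ and $\|v\|_\sharp\leq72\eta^2/t$.
\end{proof}

For the lower bounds we use two standard facts. Let $G'$ be an $m\times M$ standard Gaussian matrix and let $y$ be fixed. Conditioning on $G'y$ shows that we may write
\begin{equation}\label{wish}
G'^TG'y=\zeta y+\sqrt\zeta\,\|y\|_2\,Qg',
\end{equation}
where $\zeta\sim\chi^2_m$ and $g'\sim N(0,I_M)$ are independent and $Q$ is the orthogonal projection onto $y^\perp$. Also, by Jensen's inequality,
\begin{equation}\label{proj}
\E\|\Phi^TQg'\|_\diamond\leq w_\sharp\qquad\textrm{for every orthogonal projection } Q.
\end{equation}
The next lemma starts from a vector $z_0$ with $\|\Phi z_0\|_2$ small. The norm $\|\hS z_0\|_\diamond$ may still be far above $t$, but it can be cancelled by a vector of $T_\Phi(t)$ chosen after seeing the sample.

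\begin{lemma}\label{lem3}
Let $\Psi$ be a Gaussian sample of size $n\geq\max\{3,w_\sharp^2/t\}$. Let $T_0\subseteq T_\Phi(t)$ be nonempty, compact and symmetric, and put $\ell=w(T_0)$. Fix $z_0\in B_\sharp$ with $\|\Phi z_0\|_2\leq\ell/\sqrt n$. With probability at least $0.95$, there are $x\in T_0$ and numbers $b_0,b_1$ such that
$$b_0z_0+b_1x\in T_\Psi(t),\qquad |b_0|\geq c,\qquad |b_1|\leq1.$$
\end{lemma}
\begin{proof}
If $\Phi z_0=0$, take $b_0=1$ and $b_1=0$. Otherwise put $\epsilon=\|\Phi z_0\|_2$, $e=\Phi z_0/\epsilon$ and $P=I-ee^T$.

\textbf{Step 1:} An exact identity. The vector $Ge$ is independent of $GP$. Multiply $G$ on the left by an orthogonal matrix, depending only on $Ge$, that sends $Ge$ to the positive first coordinate axis. This does not change $\hS$. So we may assume that the first row of $G$ is $(\beta e+Pg)^T$ and that the other rows form $G'P$. Here $\beta>0$, $\beta^2\sim\chi^2_n$, $g\sim N(0,I_M)$, the matrix $G'$ is $(n-1)\times M$ standard Gaussian, and $\beta,g,G'$ are independent.

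Choose $x\in T_0$ to maximize $\langle g,\Phi x\rangle$, as a measurable function of $g$. Put
$$y=\Phi x,\qquad \mu=\langle e,y\rangle,\qquad \nu=\langle Pg,y\rangle.$$
Apply \eqref{wish} to $G'$ and $Py$, conditionally on $(\beta,g)$. With $Q$ now the orthogonal projection onto $\{e,Py\}^\perp$, we get
\begin{align*}
G^TGy&=(\beta\mu+\nu)(\beta e+Pg)+\zeta(y-\mu e)+\sqrt\zeta\,\|Py\|_2\,Qg',\\
G^TGe&=\beta(\beta e+Pg),
\end{align*}
where $\zeta\sim\chi^2_{n-1}$ and the pair $(\zeta,g')$ is independent of $(\beta,g)$. Define
$$\Delta=(\beta^2-\zeta)\mu+\beta\nu,\qquad \theta=\frac{\Delta}{\beta^2\epsilon},\qquad z=x-\theta z_0.$$
Then $\Phi z=y-(\Delta/\beta^2)e$ and $\beta\mu+\nu-\Delta/\beta=\zeta\mu/\beta$. The explicit multiples of $e$ in $G^TG\Phi z$ therefore cancel, leaving
\begin{equation}\label{ident}
n\hS z=\zeta\,\Sigma x+\frac{\zeta\mu}{\beta}\,\Phi^TPg+\sqrt\zeta\,\|Py\|_2\,\Phi^TQg'.
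\end{equation}

\textbf{Step 2:} Five likely events. For suitable absolute constants, each of the following has probability at least $0.99$:

(i) $cn\leq\beta^2\leq Cn$, $\zeta\leq Cn$ and $|\beta^2-\zeta|\leq C\sqrt n$;

(ii) $\|\Phi^TPg\|_\diamond+\|\Phi^TQg'\|_\diamond\leq Cw_\sharp$;

(iii) $|\langle g,e\rangle|\leq C$;

(iv) $|\Delta|\geq c\sqrt n\,|\mu|$;

(v) $\langle g,y\rangle\geq c\ell$.

\noindent Items (i) and (iii) are elementary, and (ii) follows from \eqref{proj} and Markov's inequality. For (iv), condition on $(\beta,g)$. Then $\Delta$ is an affine function of $\zeta$ with slope $-\mu$, and the density of $\zeta$ is at most $C/\sqrt n$ because $n\geq3$. For (v), put $\sigma=\max_{x'\in T_0}\|\Phi x'\|_2$. The variable $\langle g,y\rangle=\max_{x'\in T_0}\langle g,\Phi x'\rangle$ has mean $\ell$, and its variance is at most $\sigma^2$ by the Gaussian Poincar\'e inequality. If $\sigma\leq\ell/20$, Chebyshev's inequality gives (v). If $\sigma>\ell/20$, then (v) holds because, by symmetry of $T_0$, the maximum is at least the absolute value of a $N(0,\sigma^2)$ variable.

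\textbf{Step 3:} Conclusion on these events. By \eqref{rad}, both $|\mu|$ and $\|Py\|_2$ are at most $\sqrt t$. Thus \eqref{ident}, (i) and (ii) give
$$\|\hS z\|_\diamond\leq Ct+Cw_\sharp\sqrt{t/n}\leq C_3t$$
for an absolute constant $C_3\geq1$. By (i) and (iv), $\beta|\nu|\leq|\Delta|+C\sqrt n|\mu|\leq C|\Delta|$. Hence
$$c\ell\leq\langle g,y\rangle=\langle g,e\rangle\mu+\nu\leq C|\Delta|/\sqrt n,$$
and so $|\theta|\geq c\ell/(\epsilon\sqrt n)\geq c$. Since $\|z\|_\sharp\leq1+|\theta|$, the vector $z/(C_3(1+|\theta|))$ lies in $T_\Psi(t)$ and has the required form.
\end{proof}

We can now determine the error radius of a sample from any population.

\begin{theorem}\label{thm1}
Let the norm $\|\cdot\|_\sharp$, the error norm and the operator $\Phi$ be arbitrary. Let $t>0$, $\ell=w(T_\Phi(t))$ and $n\geq C(1+w_\sharp^2/t)$. With probability at least $0.9$, a Gaussian sample of size $n$ satisfies
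\begin{equation}\label{main}
c\left[s_\Phi(t)+r_\Phi\Big(\frac{\ell}{\sqrt n}\Big)\right]\leq s_\Psi(t)\leq C\left[s_\Phi(t)+r_\Phi\Big(\frac{\ell}{\sqrt n}\Big)\right].
\end{equation}
The upper bound holds for every sub-Gaussian sample, with probability at least $0.99$.
\end{theorem}
\begin{proof}
On the event of Lemma \ref{lem2}, each $z\in T_\Psi(t)$ equals $u+v$ with $u\in2T_\Phi(t)$, $v\in B_\sharp$ and $\|\Phi v\|_2\leq C\ell/\sqrt n$. Thus $\|z\|\leq2s_\Phi(t)+Cr_\Phi(\ell/\sqrt n)$.

For the lower bound, first fix $x\in T_\Phi(t)$ with $\|x\|=s_\Phi(t)$. By \eqref{wish}, \eqref{proj} and \eqref{rad},
$$\E\|\hS x\|_\diamond\leq t+w_\sharp\sqrt{t/n}\leq2t.$$
With probability at least $0.99$ we thus have $x/200\in T_\Psi(t)$, and so $s_\Phi(t)\leq200\,s_\Psi(t)$. Next, apply Lemma \ref{lem3} with $T_0=T_\Phi(t)$ and with $z_0$ attaining $r_\Phi(\ell/\sqrt n)$. With probability at least $0.95$, it gives $c\,r_\Phi(\ell/\sqrt n)\leq s_\Psi(t)+s_\Phi(t)$. These two inequalities imply the lower bound. The three events used fail with total probability at most $0.07$.
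\end{proof}

We turn to sparse vectors. In the \emph{sparse setting}, $\cH=\R^N$ with $N\geq2$, $\|\cdot\|_\sharp=\|\cdot\|_1$, the columns of $\Phi$ have length at most one, and $k\leq N$ is a positive integer. Then
$$w_\sharp\leq\sqrt{2\log(2N)}\leq2\sqrt{\log N}.$$
The $m$-sparse vectors form a CS space with $L=\sqrt m$. So by Lemma \ref{lem1}, the bound $s_\Phi(1/k)\leq A/\sqrt k$ yields \eqref{guar} with the customary constants $C_0=8A/\sqrt k$ and $C_1=2A\sqrt k$, at sparsity up to $k/(64A^2)$. Conversely, constants of these orders force $s_\Phi(1/k)=O(1/\sqrt k)$.

\begin{theorem}\label{thm2}
In the sparse setting, let $\delta>0$ and $N\geq k^{1+\delta}$, and let $\Psi$ be a Gaussian sample of size $n\geq Ck\log N$. Each of the following statements implies the other, after a change of constant:

(a) $s_\Phi(1/k)\leq A/\sqrt k$, and $\Phi$ has the $(\rho,\alpha)$-robust width property over the $\ell_1$ ball with
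$$\rho=\frac{A}{\sqrt k},\qquad \alpha=\frac1A\sqrt{\frac{k\log N}{n}}.$$

(b) $s_\Psi(1/k)\leq B/\sqrt k$ with probability at least $1/2$.

More precisely, (a) gives (b) with $B=CA$ and probability $0.99$, while (b) gives (a) with $A$ depending only on $B$ and $\delta$.
\end{theorem}
\begin{proof}
Put $T=T_\Phi(1/k)$ and $\ell=w(T)$. By \eqref{rwp}, the robust width property in (a) means
\begin{equation}\label{target}
r_\Phi\big(\sqrt{(\log N)/n}\,\big)\leq A/\sqrt k.
\end{equation}
As $\ell\leq2\sqrt{\log N}$, the implication $(a)\Rightarrow(b)$ is the upper bound of Theorem \ref{thm1}.

Assume (b). Its event intersects the event of Theorem \ref{thm1}, so
\begin{equation}\label{A1}
s_\Phi(1/k)+r_\Phi(\ell/\sqrt n)\leq A_1/\sqrt k,\qquad A_1=\max\{1,B/c\}.
\end{equation}
If $k<64A_1^2$, then (a) holds with $A=8A_1$, because $r_\Phi\leq1$. Otherwise it suffices to prove that $\ell\geq c_*\sqrt{\log N}$ for some $c_*\in(0,1]$ depending only on $A_1$ and $\delta$. Indeed, \eqref{A1} then gives \eqref{target} with $A=A_1/c_*$.

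\textbf{Step 1:} A large family of sparse vectors. Let $m=\lfloor k/(64A_1^2)\rfloor$. By \cite[Lemma 10.12]{FR}, there are at least $(N/(4m))^{m/2}$ subsets of $\{1,\dots,N\}$ of size $m$ whose pairwise intersections have fewer than $m/2$ elements. Let $F$ consist of their indicator vectors divided by $2m$. Since $N\geq k^{1+\delta}$, we have $\log|F|\geq c_1k\log N$, where $c_1>0$ depends only on $A_1$ and $\delta$.

\textbf{Step 2:} The operator $\Phi$ separates the family. A difference $z$ of two distinct members of $F$ satisfies
$$\|z\|_1\leq1,\qquad \|z\|_\infty\leq\frac1{2m},\qquad \|z\|_2\geq\frac{1}{2\sqrt m}\geq\frac{4A_1}{\sqrt k}.$$
Split $z=u+v$ by \eqref{split} with $t=1/k$. Then $\|u\|_2\leq2A_1/\sqrt k\leq\|z\|_2/2$ by \eqref{A1}, and so
$$\|z\|_2^2=\langle z,u\rangle+\langle z,v\rangle\leq\frac12\|z\|_2^2+\frac{k}{8m}\|\Phi z\|_2^2.$$
Consequently $\|\Phi z\|_2^2\geq4m\|z\|_2^2/k\geq1/k$.

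\textbf{Step 3:} Many differences lie in a multiple of $T$. Let $\tau>0$. By Sudakov's inequality, $\Phi B_\sharp$ is covered by at most $\exp(Cw_\sharp^2/\tau^2)$ Euclidean balls of radius $\tau$. By the dual Sudakov inequality, each of them is covered by at most $\exp(Cw_\sharp^2/\tau^2)$ balls of radius $\tau^2$ for the seminorm $y\mapsto\|\Phi^Ty\|_\infty$; see \cite[Section 3.3]{LT} for both results. Take $\tau^2=D/k$, with $D\geq1$ depending only on $c_1$ and so large that the total number of balls is at most $|F|^{1/2}$. Then some $F'\subseteq F$ with $|F'|\geq|F|^{1/2}$ satisfies
$$\|\Sigma(x-x')\|_\infty\leq2D/k\qquad\textrm{for all } x,x'\in F'.$$
Fix $x'\in F'$. The set $(F'-x')/(2D)$ is contained in $T$. By Step 2, the images of its points under $\Phi$ are at mutual distance at least $1/(2D\sqrt k)$. Sudakov's inequality now gives
$$\ell\geq\frac{c\sqrt{\log|F'|}}{2D\sqrt k}\geq c_*\sqrt{\log N},$$
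as required.
\end{proof}

\begin{remark}
Theorem \ref{thm2} says that a population which has the guarantee passes it to the sample when, and only when, $n$ is at least of order $k\log N/\alpha^2$, within the range $n\geq Ck\log N$. In particular, success with order $k\log N$ samples requires the robust width property with $\alpha$ of constant order. The converse in \cite{Zhang} provides $\alpha$ of order $1/\sqrt k$, which corresponds to $k^2\log N$ samples.
\end{remark}

Our last theorem finds the worst case over all populations. For $1\leq q\leq\infty$ and $\xi>0$, let $\mathcal{C}(k,\xi)$ be the set of nonzero $z\in\R^N$ such that $\|z_{S^c}\|_1\leq\xi\|z_S\|_1$ for some $S$ of size $k$. The $\ell_q$ sensitivity \cite{GT}, normalized as in \cite{DF}, is
$$\kappa_q(\Sigma;k,\xi)=\min_{z\in\mathcal{C}(k,\xi)}\frac{k^{1/q}\|\Sigma z\|_\infty}{\|z\|_q}.$$

\begin{theorem}\label{thm3}
In the sparse setting, take $\|\cdot\|_q$ as the error norm and put
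$$n_q=k^{2-1/q}\log N.$$

(a) If $s_\Phi(1/k)\leq Ak^{1/q-1}$ with $A\geq1$, and $n\geq Ck\log N$, then with probability at least $1-N^{-4}$,
$$s_\Psi(1/k)\leq CAk^{1/q-1}\max\big\{1,\sqrt{n_q/n}\,\big\}.$$

(b) Let $0<\xi_0<\xi_1$ and $0<\gamma\leq1$. There is $C'=C'(\xi_0,\xi_1,K)$ such that, if $\kappa_q(\Sigma;k,\xi_1)\geq\gamma$ and $n\geq C'n_q/\gamma$, then $\kappa_q(\hS;k,\xi_0)\geq\gamma/3$ with probability at least $1-N^{-4}$.

(c) Let $k\geq3$. There is an operator $\Phi$ with unit columns such that $s_\Phi(1/k)\leq3k^{1/q-1}$ and $\kappa_q(\Sigma;k,\xi)\geq1/(5+3\xi)$ for all $\xi>0$, and with the following property. For a Gaussian sample of size $n\geq8k\log N$, with probability at least $0.95$ there is a $k$-sparse vector $z\in T_\Psi(1/k)$ with
$$\|z\|_q\geq k^{1/q-1}\Lambda,\qquad \Lambda=c\sqrt{\frac{k^{2-1/q}\log(2N/k)}{n}}.$$
On this event, $s_\Psi(1/k)\geq k^{1/q-1}\Lambda$ and $\kappa_q(\hS;k,\xi)\leq1/\Lambda$ for all $\xi>0$.

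In particular, for $q>1$ and $N\geq k^{1+\delta}$ with $\delta>0$ fixed, the order $n_q$ in (a) and (b) cannot be lowered.
\end{theorem}
\begin{proof}
In Steps 1 and 2 we use Lemma \ref{lem2} with $\ell=W=2\sqrt{\log N}$ and some $t\leq1$. Its event then has probability at least $1-N^{-4}$.

\textbf{Step 1:} Proof of (a). Let $D=\max\{1,\sqrt{n_q/n}\}\leq\sqrt k$ and $t=D/k$. Since $\|v\|_q\leq\|v\|_1$ and $k\log N=k^{1/q-1}n_q$, Lemma \ref{lem2} gives
$$s_\Psi(1/k)\leq s_\Psi(t)\leq2s_\Phi(t)+\frac{C\log N}{nt}\leq k^{1/q-1}\Big(2AD+\frac{Cn_q}{nD}\Big)\leq CADk^{1/q-1}.$$

\textbf{Step 2:} Proof of (b). Let $b=1/(1+\xi_0)$ and $t=\gamma b/(3k)$, and work on the event of Lemma \ref{lem2}. Choose $\eta\in(0,1/4]$ with $(\xi_0+\eta)/(1-\eta)\leq\xi_1$. If the conclusion fails, there is $z\in\mathcal{C}(k,\xi_0)$, with associated set $S$, such that
$$\|z\|_q=bk^{1/q-1},\qquad \|\hS z\|_\infty<t.$$
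Since $\|z\|_1\leq\|z_S\|_1/b\leq k^{1-1/q}\|z\|_q/b=1$, we have $z\in T_\Psi(t)$. For $C'$ large enough, its splitting $z=u+v$ satisfies
$$\|v\|_1\leq\frac{C\log N}{nt}=\frac{3Cn_q}{n\gamma b^2}\|z\|_q\leq\eta b\|z\|_q\leq\eta b\|z\|_1\leq\eta\|z_S\|_1.$$
Hence $\|u_{S^c}\|_1\leq(\xi_0+\eta)\|z_S\|_1$ and $\|u_S\|_1\geq(1-\eta)\|z_S\|_1$, so $u\in\mathcal{C}(k,\xi_1)$. Also $\|u\|_q\geq\frac34\|z\|_q$ and $\|\Sigma u\|_\infty\leq2t$. This leads to the contradiction
$$\gamma\leq\frac{k^{1/q}\|\Sigma u\|_\infty}{\|u\|_q}\leq\frac{8tk}{3b}=\frac{8\gamma}{9}.$$

\textbf{Step 3:} The population in (c). Let $h=k^{-1/q}$, and let $\Phi=\Sigma^{1/2}$ with
$$\Sigma=I+(1-h)(e_1e_2^T+e_2e_1^T).$$
For $q=1$, this is Example 3 of \cite{DF}. Given $z$, put $p=\|\Sigma z\|_\infty$. Then $|z_j|\leq p$ for $j\geq3$, and $|z_1|,|z_2|\leq p/h$ by diagonal dominance. Therefore
\begin{equation}\label{ex}
\|z\|_q\leq2k^{1/q}p+p^{1-1/q}\|z\|_1^{1/q}.
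\end{equation}
This gives $s_\Phi(1/k)\leq3k^{1/q-1}$. For $z\in\mathcal{C}(k,\xi)$ we have $\|z\|_1\leq3(1+\xi)kp$, so \eqref{ex} also gives $\|z\|_q\leq(5+3\xi)k^{1/q}p$.

\textbf{Step 4:} The sample in (c). Let $T_0$ be the set of vectors with exactly $k-2$ nonzero entries, each equal to $\pm1/k$ and located among the coordinates $3,\dots,N$. Then $T_0\subseteq T_\Phi(1/k)$. The corresponding coordinates of $\Phi^Tg$ are independent standard normals. Form $k-2$ disjoint blocks of $\lfloor N/k\rfloor$ of them, and select the largest in absolute value from each block. This shows that
$$c\sqrt{\log(2N/k)}\leq\ell:=w(T_0)\leq2\sqrt{\log N}.$$
Put $z_0=\ell(2hn)^{-1/2}(e_1-e_2)$. Then $\|\Phi z_0\|_2=\ell/\sqrt n$, and $\|z_0\|_1^2=2\ell^2/(hn)\leq1$ because $n\geq8k\log N$. Lemma \ref{lem3} provides $z=b_0z_0+b_1x\in T_\Psi(1/k)$ with $x\in T_0$. The supports of $z_0$ and $x$ are disjoint. So $z$ is $k$-sparse, and
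$$\|z\|_q\geq|b_0|\,\|z_0\|_\infty\geq c\sqrt{\frac{k^{1/q}\log(2N/k)}{n}}=k^{1/q-1}\Lambda.$$
Finally, a nonzero $k$-sparse vector belongs to every cone $\mathcal{C}(k,\xi)$, which gives the bound on $\kappa_q(\hS;k,\xi)$.
\end{proof}

\begin{remark}
For every finite $q$, part (b) lowers the sample size $k^2\log N$ of \cite[Theorem 2]{DF} by a factor $k^{1/q}$. The cost is a constant factor in the sensitivity and an arbitrarily small narrowing of the cone; the cone also changes in \cite{RZ}. The theorem of \cite{DF} keeps the cone fixed, and it covers instrumental variables and heavier tails, which we do not treat. For $q=\infty$, the population in (c) is $\Sigma=I$. For Gaussian designs with $n\geq8k\log N$, part (c) then strengthens the lower bound $k^2$ of \cite{CLTZ} to the order $k^2\log(N/k)$ conjectured there.
\end{remark}

\begin{remark}
By the proof of Lemma \ref{lem1}, the lower bounds apply to every decoder, and in Theorem \ref{thm3}(c) they already hold for exactly sparse signals. They concern the uniform guarantee \eqref{guar}, in which the signal and the noise may depend on the design. We claim no lower bound for noise drawn independently of the design.
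\end{remark}

The exponent $3/2$ also governs low-rank recovery. Let $\cH=\R^{d\times d}$ carry the nuclear norm, measure the error in the Frobenius norm $\|\cdot\|_2$, and let $1\leq k<d$ and $n\geq Ckd$. If $\Phi$ is a contraction, then $w_\sharp\leq2\sqrt d$, and Lemma \ref{lem2} gives
$$s_\Psi(1/k)\leq2s_\Phi(1/k)+Ckd/n$$
with probability at least $0.99$. So a radius of order $1/\sqrt k$ is inherited with order $k^{3/2}d$ samples.

To see that this is sharp, let $\Phi$ multiply the $(1,1)$ entry by $k^{-1/4}$ and leave the other entries unchanged. For $z\in T_\Phi(1/k)$ we have $|z_{11}|\leq1/\sqrt k$ and $\|\Sigma z\|_2^2\leq\|\Sigma z\|_\sharp\|\Sigma z\|_\diamond\leq2/k$. Thus $s_\Phi(1/k)\leq3/\sqrt k$. The set $T_\Phi(1/k)$ contains every rank-$k$ matrix that vanishes on the first row and column and whose nonzero singular values equal $1/k$. Hence $w(T_\Phi(1/k))$ is at least the expected average singular value of a $(d-1)\times(d-1)$ standard Gaussian matrix, which is at least $c\sqrt d$. Since $r_\Phi(\epsilon)\geq\min\{1,k^{1/4}\epsilon\}$, Theorem \ref{thm1} gives, for a Gaussian sample and with probability at least $0.9$,
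$$s_\Psi(1/k)\geq\frac{c}{\sqrt k}\sqrt{\frac{k^{3/2}d}{n}}.$$

\end{document}
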